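\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\x}{\mathbf x}
\newcommand{\G}{\mathcal G}

\title{Softmin Exit Times via a Superadditivity Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Particles that follow a noisy gradient flow of the Softmin energy face lower barriers than independent Langevin particles. The main theorem of Saviozzi, Agazzi, Carlei and Romito quantifies this effect. We give a short proof of a corrected form of that theorem, based on a one-line inequality for the energy. It yields the exact barrier for every swarm size $n\ge2$, and it needs no analysis of multi-particle saddles and no exit-time theorem. A correction is unavoidable: under the original hypotheses the mean exit time can be infinite, and for a tagged particle this already happens in the quartic double well. We prove the barrier bound and the single-particle exit under the original hypotheses. We prove the asymptotics of the mean for the swarm stopped at an arbitrarily high level of the objective, and without stopping for the first exit from a bounded basin.
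\end{abstract}

\section{Introduction}

A Langevin particle leaves a local minimum after a time that is exponential in the height of the surrounding barrier. Saviozzi, Agazzi, Carlei and Romito \cite{SACR} lower this barrier by coupling $n$ particles. For an objective $f:\R^d\to\R$, a parameter $\beta>0$ and a configuration $\x=(x_1,\dots,x_n)$, the Softmin energy and the joint potential are
\[
J_\beta(\x)=\sum_{i=1}^n w_if(x_i),\qquad
w_i=\frac{e^{-\beta f(x_i)}}{\sum_j e^{-\beta f(x_j)}},\qquad U=nJ_\beta .
\]
The swarm evolves by
\begin{equation}\label{eq:sde}
d\x_t=-\nabla U(\x_t)\,dt+\sqrt{2\sigma}\,dB_t .
\end{equation}

We work in the setting of \cite[Section 3.1]{SACR}. The function $f\in C^3$ is coercive, and $x_{\min}$ is a non-degenerate local minimum with basin of attraction $D$. We normalize $f(x_{\min})=0$ and call $f(x_i)$ the \emph{height} of particle $i$. The minimum $f^*>0$ of $f$ on $\partial D$ is attained at a saddle $x^*$ that separates $D$ from another basin. Unless a starting point is indicated, the swarm starts at $\bar x=(x_{\min},\dots,x_{\min})$. Let $\tau_k$ be the exit time of particle $k$ from $D$, and let $\tau=\min_k\tau_k$. The action of a path is
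\[
I(\phi)=\frac14\int_0^T|\dot\phi+\nabla U(\phi)|^2\,dt,
\]
and $V_1$ is its infimum over all $T$ and all paths from $\bar x$ along which exactly one particle reaches $\partial D$.

Theorem 3.1 of \cite{SACR} assumes in addition that $f$ is Morse, that the relevant exit points of $U$ are isolated non-degenerate saddles, and that $n$ is large. It makes three assertions.
\begin{itemize}
\item[(S1)] $V_1\le\overline V_\beta:=\max\big\{\frac{n}{2(n-1)\beta},\ \frac\beta2(f^*-\frac1\beta)_+^2\big\}$.
\item[(S2)] With probability tending to $1$ as $\sigma\downarrow0$, a single particle leaves $D$ in the transition.
\item[(S3)] $\sigma\log\E\tau_k\to V_1$. Hence $\E\tau_k\le e^{(\overline V_\beta+\eta)/\sigma}$ for each $\eta>0$ and all small $\sigma$.
\end{itemize}

\subsection{Contribution}

\paragraph{A Shorter Argument}
The proof in \cite{SACR} bounds an ejection phase and a descent phase. It then locates and compares the $q$-particle saddles for $q<n$, and treats $q=n$ separately, which is where $n$ must be large. It concludes with the Freidlin--Wentzell exit theorem, a confinement estimate and exchangeability. We replace the analysis of the landscape by one observation: $U$ is at least the sum of its one-particle profiles (Lemma \ref{lem:super}). We replace the probabilistic part by one occupation estimate, proved here (Lemma \ref{lem:occ}). The argument works for all $n\ge2$ and gives a formula for $V_1$ that improves (S1).

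\paragraph{A Necessary Correction}
Assertions (S1) and (S2) are proved without further hypotheses (Lemma \ref{lem:barrier} and Corollary \ref{cor:single}). \emph{Assertion (S3) is false as stated}, whether it is read for $\tau_k$ or for $\tau$ (Proposition \ref{prop:counter}). The mean can be made infinite by excursions far from the well. Theorem \ref{thm:main} proves (S3), in both readings, once the swarm is stopped at an arbitrary fixed height $R>f^*$. The stopping is not needed for the first exit from a bounded basin, nor on a torus.

\subsection{Related work}

\paragraph{Softmin dynamics}
The closest work is \cite{SACR}, and we know of no other proof of its main theorem. The idea of moving one particle while the others rest at $x_{\min}$ comes from that paper, as does the resulting one-dimensional potential. None of its lemmas is used here.

\paragraph{Metastability}
Computing the action of a gradient system by completing the square and reversing the flow is classical, and so is the repeated-trials bound for exit times \cite{FW,DZ}. From Bovier, Eckhoff, Gayrard and Klein \cite{BEGK} we borrow the combination of a symmetric Green function with elliptic estimates on balls of radius $\sigma$. Exponentials of the potential are standard Lyapunov functions. Much finer results on exit from bounded domains are available under non-degeneracy assumptions; see for instance \cite{DLLN}. We claim no novelty for these general techniques.

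\subsection{Structure of the paper}
Section \ref{sec:landscape} computes the barrier. Section \ref{sec:hitting} states the exit-time theorem and the counterexamples. Proofs not given on the spot are in Appendix \ref{app}.

\section{Energy barriers for Softmin Energy}\label{sec:landscape}

If one particle has height $r\ge0$ and the others have height $0$, then $U$ equals
\[
u(r)=\frac{nre^{-\beta r}}{n-1+e^{-\beta r}} .
\]
The derivative $u'(r)$ has the sign of the decreasing function $1+(n-1)e^{\beta r}(1-\beta r)$. So $u$ increases up to the unique zero $r_0>1/\beta$ of this function and decreases afterwards. Put $r^*=\min\{f^*,r_0\}$.

\begin{lemma}[Superadditivity]\label{lem:super}
If all heights are non-negative, then $U(\x)\ge\sum_{i=1}^n u(f(x_i))$.
\end{lemma}
\begin{proof}
The denominator of $w_i$ is at most $n-1+e^{-\beta f(x_i)}$.
\end{proof}

The lemma applies on $\overline D^{\,n}$, and everywhere if $\min f=0$. It shows that other particles cannot lower the barrier for the one that climbs.

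\begin{lemma}[Exact barrier]\label{lem:barrier}
For all $n\ge2$ and $\beta>0$,
\[
V_1=u(r^*)\le\frac{n}{e(n-1)\beta}<\overline V_\beta .
\]
Moreover, any given particle can be brought outside $\overline D$ by paths from $\bar x$ with action arbitrarily close to $V_1$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:landscape}.
\end{proof}

\begin{remark}[Comparison with Langevin dynamics]
Since $u(r)<r$ for $r>0$, we have $V_1<f^*$ for every $\beta$. The restriction $\beta<(2+\sqrt3)/f^*$ of \cite{SACR} is not needed to lower the barrier.
\end{remark}

\section{Hitting Times}\label{sec:hitting}

The diffusion \eqref{eq:sde} has generator $L=\sigma\Delta-\nabla U\cdot\nabla$ and is reversible for $\mu=e^{-U/\sigma}d\x$. It does not explode, because $U$ is bounded below and so $\mu$ has at most polynomial volume growth \cite{Sturm}. However, $U$ is not coercive, since $u(r)\to0$ as $r\to\infty$. We therefore introduce
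\[
\theta_R=\inf\{t:\ \max_i f(x_i(t))\ge R\}.
\]

\subsection{Exit times from local minima}

The first exit time $\tau$ is treated for an arbitrary local minimum. For a tagged particle we use the convention $\min f=f(x_{\min})=0$ under which \cite[Section 3.1 and Appendix A.2]{SACR} computes.

\begin{theorem}\label{thm:main}
Let $n\ge2$, $\beta>0$ and $R>f^*$. Let $\tau_\bullet$ be $\tau$ or, if $\min f=0$, any $\tau_k$. Put $\zeta=\tau_\bullet\wedge\theta_R$ and fix $\delta\in(0,r^*)$. The following hold as $\sigma\downarrow0$.
\begin{itemize}
\item[(a)] $\sigma\log\E\zeta\to V_1$, and $\sigma\log\zeta\to V_1$ in probability. In particular $\E\zeta\le e^{\overline V_\beta/\sigma}$ for small $\sigma$.
\item[(b)] With probability tending to $1$, exactly one particle has height at least $r^*$ at time $\zeta$, and whenever a particle has height $r^*$ at a time $t\le\zeta$, all the others have height below $\delta$.
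\item[(c)] Suppose $f^*<r_0$. With probability tending to $1$, we have $\tau_\bullet<\theta_R$, and at time $\tau_\bullet$ all particles but the exiting one have height below $\delta$.
\end{itemize}
\end{theorem}
\begin{proof}
The complete proof is in Appendix \ref{app:hitting}. It bounds the expected time integral of $e^{U/\sigma}$ by reversibility. As $U\ge0$, this bounds $\E\zeta$. By It\^o's formula, the same bound shows that the energy does not reach $V_1$ too early and does not reach $V_1+\eta$ before $\zeta$. By Lemma \ref{lem:super}, that much energy lets only one particle cross.
\end{proof}

\begin{corollary}\label{cor:single}
Under the hypotheses of \cite[Theorem 3.1]{SACR}, and for every $n\ge2$, the probability that $\tau<\infty$ and exactly one particle lies on $\partial D$ at time $\tau$ tends to $1$.
\end{corollary}
\begin{proof}
See Appendix \ref{app:hitting}.
\end{proof}

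\begin{remark}[When the stopping can be dropped]
If $D$ is bounded, take $R>\max_{\overline D}f$. Then $\tau<\theta_R$, so $\sigma\log\E\tau\to V_1$. If $\R^d$ is replaced by a flat torus, the proof of the theorem is unchanged, and $\theta_R=\infty$ for $R>\max f$. There (S3) holds exactly as stated when $\min f=0$. Finally, if $f^*<r_0$, then (a) and (c) give $\sigma\log\tau_\bullet\to V_1$ in probability for any basin in $\R^d$.
\end{remark}

\subsection{Infinite mean exit times}

\begin{proposition}\label{prop:counter}
Let $n\ge2$ and $\beta>0$.
\begin{itemize}
\item[(i)] For $f(x)=\frac14(x^2-1)^2$ on $\R$ and $x_{\min}=1$, we have $\E\tau_k=\infty$ for all small $\sigma$.
\item[(ii)] There is a smooth $f$ on $\R^5$, independent of $n$ and $\beta$, such that $\PP(\tau=\infty)>0$ for all $\sigma>0$.
\end{itemize}
In both cases $\min f=f(x_{\min})=0$, and for $\beta\le1/f^*$ the hypotheses of \cite[Theorem 3.1]{SACR} are satisfied.
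\end{proposition}
\begin{proof}
See Appendix \ref{app:counter}. The proposition is not used in the proof of Theorem \ref{thm:main}.
\end{proof}

Up to an additive constant, the function in (i) belongs to the double-well benchmark family of \cite{SACR}. A particle far out on its outer slope has negligible weight and feels no restoring force. Like a Brownian motion, it then has infinite mean return time.

\section{Conclusion}

The barrier of the Softmin swarm is the maximum of the explicit profile $u$ on $[0,f^*]$. One inequality identifies this barrier and excludes simultaneous crossings. The barrier determines the exponential rate of the mean exit time once excursions to infinity are cut off.

\subsection{Limitations and Future Works}
We do not classify the objectives on $\R^d$ for which the unstopped mean has rate $V_1$. In particular, we leave this open for a tagged particle in a bounded basin, and for the first exit from an unbounded basin under growth conditions on $f$. We also do not treat a tagged particle when $x_{\min}$ is not a global minimum, since other particles may then reach a deeper well and change its barrier. Prefactors are not addressed.

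\begin{thebibliography}{9}
\bibitem{BEGK} A. Bovier, M. Eckhoff, V. Gayrard and M. Klein. Metastability in reversible diffusion processes I. Sharp asymptotics for capacities and exit times. \emph{J. Eur. Math. Soc.} 6:399--424, 2004.
\bibitem{BH} A. Bovier and F. den Hollander. \emph{Metastability: A Potential-Theoretic Approach}. Springer, 2015.
\bibitem{DZ} A. Dembo and O. Zeitouni. \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.
\bibitem{DLLN} G. Di Ges\`u, T. Leli\`evre, D. Le Peutrec and B. Nectoux. The exit from a metastable state: concentration of the exit point distribution on the low energy saddle points. arXiv:1902.03270, 2019.
\bibitem{FW} M. I. Freidlin and A. D. Wentzell. \emph{Random Perturbations of Dynamical Systems}, 2nd ed. Springer, 1998.
\bibitem{GT} D. Gilbarg and N. S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed. Springer, 1983.
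\bibitem{SACR} S. Saviozzi, A. Agazzi, V. Carlei and M. Romito. Global Optimization via Softmin Energy Minimization. arXiv:2509.17815, 2025.
\bibitem{Sturm} K.-T. Sturm. Analysis on local Dirichlet spaces I. Recurrence, conservativeness and $L^p$-Liouville properties. \emph{J. Reine Angew. Math.} 456:173--196, 1994.
\end{thebibliography}

\appendix
\section{Technical Proofs}\label{app}

\subsection{Proofs of Section \ref{sec:landscape}}\label{app:landscape}

\begin{proof}[Proof of Lemma \ref{lem:barrier}]
Along an admissible path $\phi$, some particle has height $r^*$ at a time $t$ no later than the first visit to $\partial D$. Since $\frac14|a+b|^2\ge a\cdot b$, Lemma \ref{lem:super} gives
\[
I(\phi)\ge\int_0^t\dot\phi\cdot\nabla U(\phi)\,ds=U(\phi(t))\ge u(r^*).
\]

For the converse, keep $n-1$ particles at $x_{\min}$, where their drift vanishes. The remaining particle $y$ has drift $-u'(f(y))\nabla f(y)$. Choose $z\in D$ and $z'\notin\overline D$ close to $x^*$. Choose $z_0$ close to $x_{\min}$ on the gradient descent curve of $f$ from $z$. Move $y$ from $x_{\min}$ to $z_0$, and later from $z$ to $z'$, along segments at unit speed. These two pieces have arbitrarily small action. From $z_0$ to $z$, follow $\dot y=(|u'(f(y))|+\varepsilon)\nabla f(y)$. In the variable $r=f(y)$, this piece has action
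\[
\int_{f(z_0)}^{f(z)}\frac{(2u'(r)_++\varepsilon)^2}{4(|u'(r)|+\varepsilon)}\,dr
\le\int_0^{f(z)}\big(u'(r)_++\varepsilon\big)\,dr .
\]
As $z\to x^*$ and $\varepsilon\downarrow0$, the right side tends to $\int_0^{f^*}(u')_+\,dr=u(r^*)$. This proves $V_1=u(r^*)$ and the last assertion. Finally, $u(r)\le\frac n{n-1}re^{-\beta r}\le\frac{n}{e(n-1)\beta}$.
\end{proof}

\subsection{Proofs of Section 3.1}\label{app:hitting}

Let $\Omega\subset\R^{nd}$ be bounded and open, with exit time $\zeta$. For $\lambda\ge0$ put
\[
\G_\lambda g(\x)=\E_\x\int_0^\zeta e^{-\lambda t}g(\x_t)\,dt .
\]
We use three textbook facts.
\begin{itemize}
\item[(F1)] \emph{Reversibility} \cite[Chapter 7]{BH}. The operator $\G_\lambda$ is bounded and symmetric on $L^2(\Omega,\mu)$. If $g\in C^1(\overline\Omega)$, then $v=\G_\lambda g$ is $C^2$ in $\Omega$ and $Lv=\lambda v-g$.
\item[(F2)] \emph{Mean value inequality} \cite[Theorem 9.20]{GT}. If $v\ge0$ is $C^2$ on the closed unit ball of $\R^N$ and $\Delta v+b\cdot\nabla v\ge-1$ with $|b|\le1$, then $v(0)\le C_N(1+\int v)$.
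\item[(F3)] \emph{Fixed-time large deviation lower bound} \cite[Section 5.6]{DZ}. If $\nabla U$ is bounded and Lipschitz, and an open set $O\subset C([0,T];\R^{nd})$ contains a path $\phi$ from $\bar x$, then $\liminf_{\sigma\downarrow0,\,\x\to\bar x}\sigma\log\PP_\x(O)\ge-I(\phi)$.
\end{itemize}

\begin{lemma}[Occupation estimate]\label{lem:occ}
Suppose $\bar x\in\Omega\subset\{x_k\in D\}$ for some $k$, and let $\varepsilon>0$. For all small $\sigma$ and all $\lambda\in[0,1]$,
\[
M_\lambda:=\E\int_0^\zeta e^{-\lambda t+U(\x_t)/\sigma}\,dt\le e^{\varepsilon/\sigma}\min\{1/\lambda,\ e^{V_1/\sigma}\}.
\]
\end{lemma}
\begin{proof}
Let $v=\G_\lambda e^{U/\sigma}$, and let $K$ be the closed ball of radius $\sigma$ about $\bar x$. On $K$ both $U/\sigma$ and $\nabla U$ are $O(\sigma)$, and $Lv\ge-e^{U/\sigma}$. So (F2) applies to $z\mapsto v(\bar x+\sigma z)$ and gives
\[
M_\lambda=v(\bar x)\le C+C\sigma^{-nd}\int_Kv\,d\mu ,
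\]
with $C$ independent of $\sigma$ and $\lambda$. By (F1),
\[
\int_Kv\,d\mu=\int_\Omega e^{U/\sigma}\,\G_\lambda 1_K\,d\mu=\int_\Omega\G_\lambda 1_K\,d\x\le|\Omega|\sup\G_\lambda 1_K .
\]
Clearly $\G_\lambda1_K\le1/\lambda$. It remains to show that $\G_01_K\le e^{(V_1+\varepsilon/2)/\sigma}$.

Lemma \ref{lem:barrier} gives a path of some duration $T$ and action below $V_1+\varepsilon/3$ that ends with $x_k\notin\overline D$. Apply (F3) to $O=\{x_k(T)\notin\overline D\}$, after cutting off $U$ outside a ball that contains $\overline\Omega$ and this path. For small $\sigma$ we get
\[
p:=\inf_{\x\in K}\PP_\x(\zeta\le T)\ge e^{-(V_1+\varepsilon/3)/\sigma}.
\]
Cover the times before $\zeta$ spent in $K$ by successive intervals of length $T$, each starting at a visit to $K$. By the strong Markov property, each interval contains $\zeta$ with conditional probability at least $p$. The expected number of intervals is thus at most $1/p$, and $\G_01_K\le T/p$.
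\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The time $\zeta=\tau_\bullet\wedge\theta_R$ is the exit time from $\Omega=\{f<R\}^n\cap D^n$ or from $\Omega=\{f<R\}^n\cap\{x_k\in D\}$. This set is bounded by coercivity, and all heights lie in $[0,R]$ on its closure. So Lemmas \ref{lem:super} and \ref{lem:occ} apply.

For $h>0$ let $S_h$ be the first time at which $U(\x_t)=h$. We have $Le^{U/\sigma}=(\Delta U)e^{U/\sigma}$, and $\Delta U\le C$ on $\Omega$. It\^o's formula for $e^{-\lambda t+U(\x_t)/\sigma}$, stopped at $S_h\wedge\zeta$, therefore gives
\begin{equation}\label{eq:key}
\E\big[e^{-\lambda S_h};\,S_h\le\zeta\big]\le e^{-h/\sigma}(1+CM_\lambda).
\end{equation}

(a) Since $U\ge0$ on $\Omega$, we have $\E\zeta\le M_0\le e^{(V_1+o(1))/\sigma}$. Markov's inequality gives the upper bound in probability. At time $\zeta$ some particle has height at least $f^*$. It has passed through height $r^*$, so $S_{V_1}\le\zeta$ by Lemma \ref{lem:super}. Let $0<\eta<V_1$ and $t=e^{(V_1-\eta)/\sigma}$. Then \eqref{eq:key} with $h=V_1$ and $\lambda=1/t$ yields
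\[
\PP(\zeta\le t)\le e^{1-V_1/\sigma}(1+CM_{1/t})\le e^{-(\eta-o(1))/\sigma}\longrightarrow0 .
\]
This is the lower bound in probability, and it implies $\E\zeta\ge t/2$ for small $\sigma$. The last claim follows from $V_1<\overline V_\beta$.

(b) Fix $0<\eta\le\min_{[\delta,R]}u$. By \eqref{eq:key} with $h=V_1+\eta$ and $\lambda=0$, the event
\[
\mathcal E=\{U(\x_t)<V_1+\eta\ \text{ for all }t\le\zeta\}
\]
has probability tending to $1$. On $\mathcal E$, Lemma \ref{lem:super} shows that up to time $\zeta$,
\begin{equation}\label{eq:one}
u(f(x_i))\ge V_1\quad\Longrightarrow\quad f(x_j)<\delta\ \text{ for all }j\ne i .
\end{equation}
This applies when $f(x_i)=r^*$. In particular, the second largest height never equals $r^*$, so by continuity it stays below $r^*$. The largest height at time $\zeta$ is at least $f^*\ge r^*$.

(c) Choose $r$ with $f^*<r<\min\{R,r_0\}$, and decrease $\eta$ so that $V_1+\eta\le u(r)$. On $\mathcal E$, Lemma \ref{lem:super} shows that no particle reaches height $r$ by time $\zeta$. Hence $\tau_\bullet<\theta_R$. The exiting particle has height in $[f^*,r)$, where $u\ge V_1$, so \eqref{eq:one} applies.
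\end{proof}

The remaining proofs use a description of the drift. Write $r_i=f(x_i)$ and $m=\min_ir_i$. Differentiation gives $\nabla_{x_i}U=A_i\nabla f(x_i)$, where
\[
A_i=nw_i\big(1-\beta(r_i-J_\beta)\big),\qquad \partial_{r_i}A_i=-\beta(nw_i+A_i-2w_iA_i).
\]
We have $w_i\le e^{-\beta(r_i-m)}$, and hence $0\le J_\beta-m\le n/\beta$. Also $w_i\ge1/n$ if $r_i=m$. Therefore
\begin{equation}\label{eq:A}
|A_i|+|\partial_{r_i}A_i|\le C_{n,\beta}\,e^{-\beta(r_i-m)/2},\qquad A_i\ge1\ \text{ if } r_i=m .
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor:single}]
If $f^*<r_0$, use Theorem \ref{thm:main}(c). If $D$ is bounded, use Theorem \ref{thm:main}(b) with $R>\max_{\overline D}f$.

Suppose $f^*\ge r_0$ and $D$ is unbounded. The mountain passes of $U$ then have $n-1$ particles at $x_{\min}$ and one anywhere on $\overline D\cap\{f=r_0\}$. These critical points are isolated only if $d=1$. So we may assume $D=(x^*,\infty)$. By Tanaka's formula, the leftmost position $Y=\min_ix_i$ satisfies $dY=b_t\,dt+\sqrt{2\sigma}\,dW-d\Lambda$, where $W$ is a Brownian motion and $\Lambda$ is non-decreasing. When $Y>x_{\min}$ the leftmost particle is the lowest, so \eqref{eq:A} gives $b_t\le C1_{\{Y\le x_{\min}\}}$ before $\tau$. Comparison with the one-dimensional diffusion that has this last drift shows that $\tau<\infty$ almost surely. Planar Brownian motion does not hit points, so by Girsanov's theorem two particles are almost surely never at $x^*$ together.
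\end{proof}

\subsection{Proofs of Section 3.2}\label{app:counter}

Let $\mathbb Q$ be the law of the driftless process $\bar x+\sqrt{2\sigma}B_t$.

\begin{proof}[Proof of Proposition \ref{prop:counter}]
(i) Here $D=(0,\infty)$, and we take $k=1$. We have $f'^2+|f''|\le C(1+f)^{3/2}$, and $f'^2\ge8f^{3/2}$ where $f\ge1$. So \eqref{eq:A} gives
\[
|\Delta U|+|\nabla U|^2\le C(1+m)^{3/2},\qquad |\nabla U|^2\ge8m^{3/2}\ \text{ if }m\ge1 .
\]
The function $\Psi=e^{U/(2\sigma)}$ satisfies $L\Psi=\frac12\big(\Delta U-|\nabla U|^2/(2\sigma)\big)\Psi$. Fix $\sigma$ so small that this is negative for $m\ge1$. Since $U$ is bounded on $\{m\le1\}$, we get $L\Psi\le C$ everywhere. Constants may now depend on $\sigma$.

Start from $\x$ with $x_1\ge\ell$ and $x_2\in(0,2)$, where $\ell$ is large. Then $\Psi(\x)\le C$. Let $S$ be the first time at which $f(x_1)=J_\beta+1/\beta$. Before $S$ we have $x_1>1$ and $A_1<0$. Thus $S\le\tau_1$, and the drift of $x_1$ is positive before $S$. If $\E_\x S<\infty$, Wald's identity gives $\E_\x x_1(S)\ge\ell$. Since $f$ is convex and increasing on $[1,\infty)$, It\^o's formula, Fatou's lemma and Jensen's inequality then give
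\[
C+C\,\E_\x S\ge\E_\x\Psi(\x_S)=\E_\x e^{n(f(x_1(S))-1/\beta)/(2\sigma)}\ge e^{n(f(\ell)-1/\beta)/(2\sigma)} .
\]
So $\E_\x\tau_1\ge e^{c\ell^4}$ for some $c>0$, whether or not $\E_\x S$ is finite.

Now start from $\bar x$. Let $F$ be the event that $x_1>0$ and $0<x_2<2$ during $[0,1]$, and that $x_1(1)\ge\ell$. The reflection principle gives $\mathbb Q(F)\ge e^{-C\ell^2}$. The drift is bounded on $\{0<x_2<2\}$, so Girsanov's theorem and the Cauchy--Schwarz inequality give $\PP(F)\ge c\,\mathbb Q(F)^2$. By the Markov property, $\E\tau_1\ge c\,e^{c\ell^4-2C\ell^2}$. Let $\ell\to\infty$.

(ii) Write points as $(s,y)\in\R\times\R^4$. Choose a smooth $a\ge0$, supported in $[1,2]$, such that $3s^2-a(s)$ is positive for $s\ne0$ and has exactly three critical points, all non-degenerate. Choose a smooth, radially non-increasing $b:\R^4\to[0,1]$ that equals $1$ near $0$ and vanishes for $|y|\ge1$. Put
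\[
g=3s^2+|y|^2-a(s)b(y),\qquad f=\log\log(e+g),\qquad x_{\min}=0 .
\]
Both functions are coercive and non-negative, and they have the same descent curves. Since $y\cdot\nabla_yg\ge2|y|^2$, all critical points lie on the axis $y=0$. They are two minima and an index-one saddle $x^*$ between them, all non-degenerate. A point of $\partial D$ lies in neither basin, so it descends to $x^*$. Thus $x^*$ minimizes $f$ on $\partial D$.

Until it meets $[1,2]\times\{|y|\le1\}$, a descent curve of $g$ has the form $(se^{-6t},ye^{-2t})$. Hence $D^c\subset\{s\ge1,\ |y|^3\le s\}$. This set is covered by the balls with centre $(j,0)$ and radius $2j^{1/3}$, for integers $j\ge1$. Brownian motion in $\R^5$ started on $\{s=-16\}$ hits one of these balls with probability at most $\sum_j8j/(j+16)^3\le\frac12$. From the origin, it reaches $\{s=-16\}$ before $\{s=1\}$ with positive probability. By independence of the particles, $\mathbb Q(\tau=\infty)>0$.

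The gradient $\nabla f$ is bounded and is $O(1/(|x|\log|x|))$ at infinity. Using \eqref{eq:A} and the Green function of $\R^5$, we obtain
\[
\E^{\mathbb Q}\int_0^\infty|\nabla U(\x_t)|^2\,dt\le C\int_{\R^5}|\nabla f(x)|^2|x|^{-3}\,dx<\infty .
\]
So the Girsanov density $Z_t$ of $\PP$ with respect to $\mathbb Q$ converges $\mathbb Q$-almost surely to a limit $Z_\infty>0$. By Fatou's lemma,
\[
\PP(\tau=\infty)=\lim_{t\to\infty}\E^{\mathbb Q}[Z_t;\,\tau>t]\ge\E^{\mathbb Q}[Z_\infty;\,\tau=\infty]>0 .
\]

It remains to check the hypothesis on exit points in both examples. If $\beta\le1/f^*$, then $f^*<r_0$. By Lemmas \ref{lem:super} and \ref{lem:barrier}, the optimal exit points are then $(x^*,x_{\min},\dots,x_{\min})$ and its permutations. At such a point the Hessian of $U$ is block diagonal, with blocks $A_i\nabla^2f(x_i)$. Every $A_i$ is positive, because $\beta r_i\le1$ and $J_\beta>0$. These points are therefore isolated, non-degenerate saddles of index one.
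\end{proof}

\end{document}
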